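# Beyond Almost All Pairs: The Non-Adaptive Cost of Learning MNLs on Almost All Slates

Claude

*Autonomous unpublished manuscript*

## Abstract

A multinomial logit model (MNL) on $n$ items cannot be learned on all slates from $o(n^2)$ non-adaptive queries. Chierichetti et al. recently showed that $O(n\log^6 n/\varepsilon^3)$ queries suffice for error $\varepsilon$ on *most pairs*. We determine how far this average-case guarantee can be pushed.

Suppose that queries have size at most $s$, that the weights are arbitrary, and that $\ell_1$-error $\varepsilon$ is required on all but a $\delta$ fraction of the slates of size $k$, with $\varepsilon$ and $\delta$ below an absolute constant. For every fixed $\delta$, we prove that the non-adaptive query complexity is $\Theta\big(\frac{n}{\varepsilon^2}(1+\frac{k}{s^2})\big)$. Thus pairwise data pays a factor of $k$, and $O(n/\varepsilon^2)$ queries suffice exactly when $s=\Omega(\sqrt k)$.

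When $\delta\ge k/n$ and $s\le\max\{2,k/\ln(1/\delta)\}$, we also find the dependence on $\delta$: the complexity is $\Theta\big(\frac{n}{\varepsilon^2}(1+\frac{k}{\delta s^2})\big)$. For pairs this is $\Theta(n/(\delta\varepsilon^2))$, and it grows by exactly one factor of $\log n$ if the learner must abstain instead of erring.

## 1 Introduction

A discrete choice model predicts which option a user will pick from a menu, or *slate*. In an MNL $M$ (Luce, 1959), each item $i\in[n]$ has a weight $w_i>0$, and wins a slate $S\ni i$ with probability

$$M_S(i)=\frac{w_i}{w(S)},\qquad\text{where } w(S)=\sum_{j\in S}w_j .$$

A *query* presents a slate and returns an independently drawn winner. A learner is *non-adaptive* if it chooses all its queries, possibly at random, before seeing any answer.

**All slates and most pairs.** Learning every $M_S$ to $\ell_1$-error $\varepsilon$ takes $\Theta(n\log n/\varepsilon^2)$ adaptive queries, but $\Omega(n^2\log n/\varepsilon^2)$ non-adaptive ones (Chierichetti et al., 2026a). In a follow-up study, Chierichetti et al. (2026b) found that non-adaptive learners nevertheless do well on the average pair. They proved that $O(n\log^6n/\varepsilon^3)$ non-adaptive queries suffice for all but an arbitrarily small constant fraction of the pairs (their Theorem 4.3). They also proved that $o(n^2)$ pair queries leave $\Omega(n)$ pairs badly estimated (their Theorem H.3).

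These two bounds are far apart. They also concern only pairs, while a platform usually displays many items at once. Does non-adaptivity remain cheap on the average *slate*?

**Most slates.** A *predictor* assigns a distribution $\hat M_S$ to every slate of size $k$. It is *$(\varepsilon,\delta)$-accurate* if $\|\hat M_S-M_S\|_1\le\varepsilon$ for at least a $1-\delta$ fraction of these slates. Let $m^\star=m^\star(n,k,s,\varepsilon,\delta)$ be the least number of non-adaptive queries, each of size at most $s$, from which a learner can output such a predictor with probability at least $2/3$, for every MNL on $[n]$. Throughout, $2\le k\le n$, $s\ge2$ and $c_0=10^{-5}$. We do not optimize constants.

### 1.1 Contribution 1: A Lower Bound for Every Query Size

For all $\varepsilon,\delta\le c_0$, we prove (Section 2) that

$$m^\star=\Omega\left(\frac{n}{\varepsilon^2}\left(1+\frac{\min\{k/\delta,\;n\}}{\min\{s,k\}^2}\right)\right).$$

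The bound applies to every query design and every estimator. In particular, it applies to maximum likelihood on uniformly sampled pairs.

### 1.2 Contribution 2: Matching Algorithms

We give efficient learners that match this bound whenever $\delta\ge k/n$ and $s\le\max\{2,k/\ln(1/\delta)\}$ (Section 3). For fixed $\delta$, they match it for all $n$, $k$ and $s$. For $\varepsilon,\delta\le c_0$, this has four consequences.

**Finding 1:** Most pairs need no logarithms. For $k=2$ and $\delta\ge2/n$, we have $m^\star=\Theta(n/(\delta\varepsilon^2))$. Equivalently, with a budget of $m$ queries, the best possible guarantee on the number of pairs with error above $\varepsilon$ is $\Theta(n^3/(m\varepsilon^2))$. This holds for $m$ between a large multiple of $n/\varepsilon^2$ and a small multiple of $n^2/\varepsilon^2$.

**Finding 2:** Pair queries pay linearly for the slate size. For $s=2$ and fixed $\delta$, we have $m^\star=\Theta(nk/\varepsilon^2)$. Once $k=\omega(\log n)$, learning *most* slates of size $k$ non-adaptively therefore takes more pair queries than learning *all* slates adaptively.

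**Finding 3:** Queries of size $\sqrt k$ remove this penalty. For fixed $\delta$, the cost falls as $1/s^2$ until $s\approx\sqrt k$, where it reaches $\Theta(n/\varepsilon^2)$. Larger queries save at most a further constant factor.

**Finding 4:** Knowing which pairs are right costs one logarithm. The predictor of Chierichetti et al. (2026b) abstains on the pairs it cannot estimate, so that with high probability all its answers are accurate. Under this stronger requirement the complexity is $\Theta(n\log n\cdot\min\{1/\delta,n\}/\varepsilon^2)$.

Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Lower Bounds

### 2.1 A Lower Bound for Almost All Slates

When the weights are widely spread, a random slate of size $k$ is typically won by one of the heaviest $O(n/k)$ items. We hide $\Theta(n/k)$ heavy items at random and split them into widely separated *tiers* of size about $\delta n/k$. In more than a $\delta$ fraction of the slates, the two heaviest items share a tier. The learner must therefore learn the weights within the tiers.

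A query helps with an item only if it also contains a member of the same tier. A non-adaptive learner must create such collisions blindly, and each query offers only about $s^2$ chances. A further set of $\Theta(n/k)$ even heavier items, the *shield*, spoils queries much larger than $k$. We obtain the following (see Appendix B).

**Theorem 2.1.** *For all $2\le k\le n$, $s\ge 2$ and $\varepsilon,\delta\in(0,c_0]$,*

$$m^\star=\Omega\left(\frac{n}{\varepsilon^2}\left(1+\frac{\min\{k/\delta,\;n\}}{\min\{s,k\}^2}\right)\right).$$

### 2.2 A Lower Bound for Abstaining Learners

An *abstaining* predictor on pairs returns either a distribution or $\perp$. It is *$(\varepsilon,\delta)$-reliable* if it returns $\perp$ on at most a $\delta$ fraction of the pairs, and every other answer has $\ell_1$-error at most $\varepsilon$. The same construction gives a stronger bound for such predictors (see Appendix B).

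**Theorem 2.2.** *Let $\varepsilon,\delta\in(0,c_0]$. A non-adaptive learner that outputs an $(\varepsilon,\delta)$-reliable predictor with probability at least $2/3$ for every MNL needs $\Omega(n\log n\cdot\min\{1/\delta,n\}/\varepsilon^2)$ queries, whatever their size.*

## 3 Non-Adaptively Estimating Almost All Slates

### 3.1 Algorithm with Pair Queries

In each of $d$ independent rounds, we draw a uniform *anchor* $j\in[n]$ and compare it with every other item. A fair coin simulates the comparison of $j$ with itself. Let $N_{xy}$ count the rounds in which $x$ beats the anchor and $y$ loses to it. Then

$$\mathbb E N_{xy}=w_x\cdot\frac dn\sum_{j\in[n]}\frac{w_j}{(w_x+w_j)(w_y+w_j)}.$$

The sum is symmetric in $x$ and $y$, so $N_{xy}/N_{yx}$ estimates $w_x/w_y$ although the anchors' weights are unknown. This cancellation is the classical one of the Rasch model (see Appendix A). We isolate the property that we need.

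**Definition 3.1.** A *table of strength $\nu>0$* on a set $V$ of items is a family $(N_{xy})_{x\ne y\in V}$ of binomial variables, with arbitrary dependence, such that $\mathbb EN_{xy}=w_x\kappa_{xy}$ and

$$\kappa_{xy}=\kappa_{yx}\ge\nu\sum_{j\in V}\frac{w_j}{(w_x+w_j)(w_y+w_j)}.$$

The anchor design gives a table of strength $d/n$ on $[n]$. Given two independent copies $N',N$ of a table, we process a non-empty slate $S$ as follows.

> **Algorithm 1** Lead$(S)$
>
> 1. Choose a *leader* $b\in S$ with $N'_{ib}\le2N'_{bi}$ for all $i\in S\setminus\{b\}$. If there is none, choose any $b\in S$. Ties are broken without looking at $N$.
> 2. Return $b$ and the vector $\hat v$ with $\hat v_b=1$ and $\hat v_i=N_{ib}/\max\{N_{bi},1\}$ for $i\in S\setminus\{b\}$.

Write $v=(w_i/w_b)_{i\in S}$ and $\mathrm{err}(S)=\min\{1,\|\hat v-v\|_1/\|v\|_1\}$. Two kinds of anchors help to compare the leader with an item $i$. Those ranked between the two are useful however spread out the weights are. Those lighter than $i$ are useful in proportion to their weight. Counting both kinds gives a bound with no logarithmic loss (see Appendix C).

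**Lemma 3.2.** *For tables of strength $\nu$ on $V$, and an independent uniform subset $S\subseteq V$ of any size $k\ge1$,*

$$\mathbb E[\mathrm{err}(S)^2]=O\left(\frac{k}{\nu|V|}\right).$$

Predicting $\hat M_S=\hat v/\|\hat v\|_1$ gives the first part of the next theorem.

**Theorem 3.3.** *The following hold for every MNL on $[n]$.*

1. *For every $d\ge1$, the anchor design makes at most $2nd$ pair queries and satisfies $\mathbb E\|\hat M_S-M_S\|_1^2=O(k/d)$ for every $k$, where $S$ is a uniform slate of size $k$. Each prediction takes $O(k^2d)$ time.*
2. *For $\varepsilon,\delta\in(0,1)$, there is a non-adaptive learner that makes $O(n\log n\cdot\min\{1/\delta,n\}/\varepsilon^2)$ pair queries and outputs an $(\varepsilon,\delta)$-reliable predictor with probability at least $1-2n^{-3}$.*

### 3.2 Algorithm with Larger Queries

Queries of size $s$ can save two factors of $s$. One query can serve a block of $\Theta(s)$ items at once. Moreover, a random *set* of $\Theta(s)$ anchors is $\Theta(s)$ times more likely than a single anchor to contain a given heavy item.

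The difficulty is that light items rarely win large queries, so comparing each of them with a heavy leader becomes too noisy. We therefore also fix one random *pivot* set and treat it as a virtual item. Items lighter than the pivot are measured against it, and heavier items are handled by Algorithm 1. A single ratio, between the pivot and the leader, joins the two scales. This gives the following (see Appendix D).

**Theorem 3.4.** *Let $2\le k\le n$, $\varepsilon,\delta\in(0,1/3]$ and $2\le s\le\max\{2,k/\ln(1/\delta)\}$. Then*

$$m^\star=O\left(\frac n{\varepsilon^2}\left(1+\frac{k}{\delta s^2}\right)\right).$$

*The learner and each prediction run in time polynomial in $n$, $1/\varepsilon$ and $1/\delta$.*

A learner that is allowed larger queries can use only the largest size covered by the theorem. For fixed $\delta\le c_0$ and all $\varepsilon\le c_0$, Theorems 2.1 and 3.4 therefore give $m^\star=\Theta\big(\frac n{\varepsilon^2}(1+\frac k{s^2})\big)$ for all $n$, $k$ and $s$.

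## 4 Conclusions, Limitations, and Future Work

On the average pair, non-adaptive learning is cheaper than was known. On the average slate of size $k$, it stays this cheap exactly when the queries may have size $\Omega(\sqrt k)$.

**Limitations.** For $k/n\le\delta\le c_0$ and $s>k/\ln(1/\delta)$, our bounds can differ by a factor of $O(\log^2(1/\delta))$. We do not determine the dependence of $m^\star$ on $\delta$ below $k/n$.

Our predictors need not be MNLs. Any MNL for which the predictor is $(\varepsilon,\delta)$-accurate is itself $(2\varepsilon,2\delta)$-accurate when the learner succeeds. So the query bounds carry over to learners that output an MNL, but we do not claim that such an MNL can be found efficiently.

Finally, our upper bounds use designed queries. We leave open whether maximum likelihood on uniformly sampled slates attains them.

## A Related Work

The closest work is Section 4 and Appendix H of Chierichetti et al. (2026b). Their algorithm multiplies estimated ratios along monotone paths in a random graph. Their lower bound, like those of Chierichetti et al. (2026a), uses widely separated pairs of items. Our tiers extend that idea. The tier size, the restriction to $\Theta(n/k)$ items and the shield produce the dependence on $\delta$, $k$ and $s$.

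Near-linear bounds for pairs also follow from work on more general models. Shah et al. (2017) estimate stochastically transitive comparison matrices, which include those of all MNLs, at the minimax rate up to $\log^2n$. Their estimator is not known to be efficient. For rankings, VC-dimension arguments show that $O(n)$ random comparisons suffice for constant error (Radinsky and Ailon, 2011). For $k=2$, our contribution is thus the exact order, attained by a simple estimator. We are not aware of an earlier characterization in terms of $k$ and $s$.

When weight ratios are bounded, larger queries give little improvement in estimating an MNL from winners (Shah et al., 2016; Vojnovic and Yun, 2017). The quadratic saving in Finding 3 arises because the weights are unrestricted.

Cancelling an unknown opponent by counting discordant outcomes goes back to Rasch (1960), Choppin (1982) and Zwinderman (1995). Yang and Ma (2024) give finite-sample parameter bounds for such a method, which depend on the range of the weights. Comparing all items with a random sample is a standard device in sorting (Frazer and McKellar, 1970). We combine these two ideas. The range-free analysis on slates and the extension to larger queries are the new parts.

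## B Omitted Proofs from Section 2

In the appendices, $c$ and $C$ denote positive absolute constants that may change from line to line.

We use one estimate twice. Suppose two MNLs arise from the same weights by multiplying each weight by $1+\eta$ or $1-\eta$, where $\eta\le1/20$. On every slate, their likelihood ratio lies between $(1+5\eta)^{-1}$ and $1+5\eta$. Hence every query satisfies

$$\mathrm{KL}\le\chi^2\le25\eta^2.\tag{1}$$

**The construction.** Let

$$u=n/k,\qquad \beta=\max\{2,\lceil1280\,\delta u\rceil\},\qquad g=\lceil u/(8\beta)\rceil,\qquad\eta=3\varepsilon.$$

Since $\delta\le c_0$, we have $\beta\le u/8+2$, and so $u/8\le g\beta\le u/4+2$.

Choose uniformly at random $g$ disjoint tiers of size $\beta$, and a further disjoint shield of size $\lfloor u/4\rfloor$. Call these items *special*, and call this choice the *layout*. The special items fit in $[n]$: there are exactly two if $u<4$, and at most $u/2+2\le u$ otherwise.

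Draw independent uniform signs $\sigma_x$ for the tier items. An item $x$ in tier $j\in[g]$ has weight $\Lambda^j(1+\eta\sigma_x)$. Shield items have weight $\Lambda^{g+1}$, and all other items have weight $1$. We take $\Lambda$ sufficiently large after fixing all other parameters, including the number $m$ of queries.

Write $\sigma^x$ for $\sigma$ with the sign of $x$ flipped. Given the layout, write $P_\sigma$ for the joint law of the learner's coins and the answers. Call a slate of size $k$ *contested* if it contains exactly two special items and they share a tier.

**Lemma B.1.** *At least a $10\delta$ fraction of the slates of size $k$ are contested. If $x$ is a special item of a contested slate, then no prediction on that slate has error at most $\varepsilon$ under both $\sigma$ and $\sigma^x$.*

*Proof.* There are $g\beta(\beta-1)/2\ge u\beta/32$ pairs within tiers. A uniform slate contains a given pair with probability at least $1/(2u^2)$. Given this, it contains each of the at most $u/2$ other special items with probability at most $1/u$. So it avoids them all with probability at least $1/2$. The contested fraction is therefore at least $\beta/(128u)\ge10\delta$.

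As $\Lambda\to\infty$, flipping $\sigma_x$ moves the winning probability of $x$ between $1/2$ and $(1\pm\eta)/2$. The $\ell_1$-distance between the two winning distributions tends to $\eta>2\varepsilon$. ∎

**Lemma B.2.** *For a random layout, random signs and a uniform tier item $x$,*

$$I:=\mathbb E\,\mathrm{KL}(P_{\sigma^x}\|P_\sigma)\le C\,m\,\varepsilon^2\beta\min\{s,k\}^2/n^2 .$$

*Proof.* Call a query *informative* if it contains $x$, contains another item of the tier of $x$, and avoids the shield. The divergence of any other query tends to $0$ as $\Lambda\to\infty$, uniformly over the finitely many possibilities.

The queries are independent of the layout. So a query of size $q\in[2,s]$ is informative with probability at most

$$\frac{\beta q^2}{n^2}\left(1-\frac{\lfloor u/4\rfloor}{n}\right)^{q-2}.$$

If $u<4$, then $q\le n<4k$. Otherwise the last factor is at most $e^{-(q-2)/(8k)}$. In both cases the probability is at most $C\beta\min\{s,k\}^2/n^2$. Given the coins, divergences add over the queries, and (1) completes the proof. ∎

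*Proof of Theorem 2.1.* Draw a uniform contested slate $S$, and let $x$ be a uniform one of its two special items. By symmetry, $x$ is a uniform tier item.

A valid learner errs by more than $\varepsilon$ on $S$ with probability at most $\frac13+\frac23\cdot\frac1{10}=0.4$, by the first part of Lemma B.1. By the second part, and since $\sigma^x$ and $\sigma$ have the same law, this probability is at least

$$\tfrac12\big(1-\mathbb E\,\mathrm{TV}(P_{\sigma^x},P_\sigma)\big)\ge\tfrac12\big(1-\sqrt{I/2}\big).$$

The last step uses the inequalities of Pinsker and Jensen. Thus $I\ge0.08$. Since $n/\beta\ge c\min\{k/\delta,n\}$, Lemma B.2 gives

$$m\ge c\,\frac{n\min\{k/\delta,n\}}{\varepsilon^2\min\{s,k\}^2}.\tag{2}$$

It remains to show $m\ge cn/\varepsilon^2$. For bounded $n$ this follows from (2), so let $n$ be large.

By Hoeffding's inequality and a union bound, random sampling yields $e^{cn}$ vectors in $\{\pm1\}^n$ with the following property. For any two of them, $\sigma$ and $\sigma'$, both $A=\{i:\sigma_i>\sigma'_i\}$ and $B=\{i:\sigma_i<\sigma_i'\}$ have size at least $n/8$. Now put $\eta=1100\varepsilon$, and associate with each vector the weights $1+\eta\sigma_i$.

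Let $M,M'$ be two of these MNLs, and fix a slate $S$. For some $\lambda>0$, the ratio $M'_S(i)/M_S(i)$ equals $\lambda\frac{1-\eta}{1+\eta}$ on $A\cap S$ and $\lambda\frac{1+\eta}{1-\eta}$ on $B\cap S$. One of these two numbers differs from $1$ by at least $\eta$. Also $M_S(i)\ge1/(2k)$. Therefore

$$\|M_S-M'_S\|_1\ge\eta U/2,\qquad\text{where } U=\min\{|A\cap S|,|B\cap S|\}/k .$$

For a uniform slate, $\mathbb EU\ge\mathbb E[|A\cap S|\,|B\cap S|]/k^2\ge1/128$. Hence $U\ge1/256$ with probability at least $1/256>2\delta$, and on these slates the distance exceeds $2\varepsilon$.

So no predictor is $(\varepsilon,\delta)$-accurate for two of these MNLs, and a valid learner identifies the true one with probability at least $2/3$. Fano's inequality and (1) give $25\eta^2m\ge cn$. ∎

*Proof of Theorem 2.2.* Bounded $n$ is covered by Theorem 2.1, after replacing $\perp$ by arbitrary answers. For large $n$, use the construction with $k=2$, so that $g\beta\ge n/16$.

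Let $E_{\sigma,x}$ be the event that the output is reliable for $\sigma^x$ and answers some contested pair containing $x$. A reliable predictor answers at least $9/10$ of the contested pairs. All tiers have the same size, so these pairs cover at least $9/10$ of the tier items. Averaging over the layout, $\sigma$ and $x$,

$$\mathbb E\,P_{\sigma^x}(E_{\sigma,x})\ge0.6 .$$

Now fix the layout and $\sigma$. Suppose $E_{\sigma,x}$ holds, with $\{x,z\}$ answered. For $y\notin\{x,z\}$, the vector $\sigma^y$ agrees with $\sigma$ on this pair. By Lemma B.1 the answer is inaccurate for $\sigma^y$, so $E_{\sigma,y}$ fails. Thus at most two of these events hold at once, and

$$\mathbb E\,P_\sigma(E_{\sigma,x})\le2/(g\beta)\le32/n .$$

The data-processing inequality gives $I\ge0.6\ln(n/32)-\ln2$. The theorem follows from Lemma B.2. ∎

## C Omitted Proofs from Section 3.1

Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\mu$. We use the standard bounds

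$$\mathrm{Var}X\le\mu,\qquad\Pr[X<\mu/2]\le e^{-\mu/8},\qquad\Pr[X>2\mu]\le e^{-\mu/3}.$$

They also hold for sampling without replacement (Hoeffding, 1963). Bernstein's inequality gives, for every $\mu'\ge\mu$,

$$\Pr[|X-\mu|>\mu'/10]\le2e^{-\mu'/300}.\tag{3}$$

For non-negative, non-zero vectors, the triangle inequality gives

$$\left\|\frac{\hat v}{\|\hat v\|_1}-\frac{v}{\|v\|_1}\right\|_1\le\frac{2\|\hat v-v\|_1}{\|v\|_1}.\tag{4}$$

**Lemma C.1.** *Let $A,B$ be binomial, with arbitrary dependence, such that $\mathbb EB=\mu>0$ and $\mathbb EA=r\mu$ for some $r\le4$. Then $\mathbb E(A-rB)^2\le9r\mu$. Moreover, whenever $B\ge\mu/2$,*

$$\left|\frac{A}{\max\{B,1\}}-r\right|\le\frac{2|A-rB|}{\mu}.$$

*Proof.* The variable $A-rB$ has mean zero and standard deviation at most $\sqrt{r\mu}+r\sqrt\mu\le3\sqrt{r\mu}$. If $B\ge\mu/2$, then $B$ is a positive integer, and the second claim follows. ∎

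*Proof of Lemma 3.2.* The case $k=1$ is trivial, so let $k\ge2$. For this proof, write $V=[n]$ with $w_1\ge\dots\ge w_n$. Let $a=\min S$. For $i>a$, define

$$r_i=\frac{w_i}{w_a},\qquad F_i=\sum_{j\ge a}\min\left\{1,\frac{w_j}{w_i}\right\}\ge i-a,\qquad y_i=\sqrt{\frac{r_i}{F_i}}.$$

Put $Y=\sum_{i\in S\setminus\{a\}}y_i$ and $Z=\sum_{i\in S\setminus\{a\}}r_i$.

**Step 1: a fixed slate.** Write $\mu_{xy}=\mathbb EN_{xy}$, and call $b\in S$ *good* if $w_b\ge w_a/4$. For good $b$ and $i\in S\setminus\{a,b\}$,

$$\mu_{bi}\ge\nu\sum_{j\ge a}\frac{w_b}{w_b+w_j}\cdot\frac{w_j}{w_i+w_j}\ge\frac{\nu F_i}{10}.\tag{5}$$

Suppose that for each $i\in S\setminus\{a\}$, both $N'_{ai}$ and $N'_{ia}$ are within $\mu_{ai}/10$ of their means. Then $a$ qualifies as a leader, because $N'_{ia}\le1.1\mu_{ai}\le2N'_{ai}$. An item $i$ that is not good fails to qualify, because $2N'_{ia}\le0.7\mu_{ai}<N'_{ai}$. By (3) and (5), the leader is good except with probability $C\sum_{i\in S\setminus\{a\}}e^{-c\nu F_i}$.

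Condition on a good leader $b$, which does not affect the law of $N$. Define a bijection $i\mapsto i^*$ from $S\setminus\{b\}$ to $S\setminus\{a\}$ by setting $a^*=b$ (if $a\ne b$) and $i^*=i$ otherwise. If $a\ne b$, then $\mu_{ba}\ge\mu_{ab}/4$. Together with (5), this gives, for all $i\in S\setminus\{b\}$,

$$\mu_{bi}\ge\nu F_{i^*}/40,\qquad v_i\le4,\qquad v_i\le16\,r_{i^*}.$$

Except with probability $\sum_ie^{-\mu_{bi}/8}$, we have $N_{bi}\ge\mu_{bi}/2$ for all these $i$. On that event, Lemma C.1 bounds $|\hat v_i-v_i|$ by a variable whose $L^2$-norm is at most $6\sqrt{v_i/\mu_{bi}}\le Cy_{i^*}/\sqrt\nu$. Also $\|v\|_1\ge1+Z$. Minkowski's inequality, which needs no independence, now gives

$$\mathbb E[\mathrm{err}(S)^2\mid S]\le\frac C\nu\cdot\frac{Y^2}{(1+Z)^2}+C\sum_{i\in S\setminus\{a\}}e^{-c\nu(i-a)}.\tag{6}$$

**Step 2: two sums over the catalog.** Let $R=\sum_{i>a}r_i$. We claim that

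$$\sum_{i>a}y_i^2\le4\qquad\text{and}\qquad\sum_{i>a}y_i\le2\sqrt R.\tag{7}$$

For the first bound, fix $\ell\ge0$ and consider the items with $2^{-\ell-1}<r_i\le2^{-\ell}$. If there are $n_\ell$ of them, each has $F_i\ge n_\ell/2$. They contribute at most $2^{1-\ell}$ in total, and we sum over $\ell$.

For the second bound, let $R_i=\sum_{j\ge i}r_j$. Then $F_i\ge R_i/r_i$, so

$$y_i\le r_i/\sqrt{R_i}\le2\big(\sqrt{R_i}-\sqrt{R_{i+1}}\big),$$

and the sum telescopes.

**Step 3: averaging over slates.** Condition on $a$. The rest of $S$ is a uniform $(k-1)$-subset of $\{a+1,\dots,n\}$. It contains each item with probability $p=(k-1)/(n-a)$, and each pair with probability at most $p^2$. The last term of (6) therefore has mean at most $Cp/\nu$.

Let $z=pR$. For distinct $i,j>a$ that can occur together in $S$, we claim that

$$\mathbb E[(1+Z)^{-2}\mid a,\ i,j\in S]\le16/z .$$

This is trivial if $z<8$. Otherwise $R\ge8$ and $k-1\ge8$. The other $k-3$ items then contribute to $Z$ a sum with mean $z'\ge\frac34p(R-2)\ge z/2$ and variance at most $z'$. By Chebyshev's inequality, the expectation is at most $4/z'+4/z'^2\le16/z$.

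Expanding $Y^2$ and using (7),

$$\mathbb E\left[\frac{Y^2}{(1+Z)^2}\,\middle|\,a\right]\le4p+p^2\cdot4R\cdot\frac{16}{pR}=68p .$$

Hence $\mathbb E[\mathrm{err}(S)^2]\le C\,\mathbb E[p]/\nu$. Finally, $\mathbb E[p]$ is the probability that the two smallest elements of $S$ are consecutive. This equals $\binom{n-1}{k-1}/\binom nk=k/n$. ∎

*Proof of Theorem 3.3.* Part 1 follows from Lemma 3.2 with $\nu=d/n$, together with (4).

For part 2, use one table with $d=\lceil640\min\{1/\delta,n\}\ln n/\varepsilon^2\rceil$ rounds. On a pair $\{x,y\}$, abstain if $N_{xy}+N_{yx}<10\ln n/\varepsilon^2$. Otherwise predict that $x$ wins with probability $N_{xy}/(N_{xy}+N_{yx})$.

Given $N_{xy}+N_{yx}$, the count $N_{xy}$ is binomial with parameter $w_x/(w_x+w_y)$. By Hoeffding's inequality and a union bound, all answers have error at most $\varepsilon$, except with probability $n^{-3}$.

Sort the items by decreasing weight. For $x<y$, the anchors $j\in[x,y]$ alone give $\mathbb EN_{xy}\ge d(y-x+1)/(4n)$. If $y-x\ge\delta n/4$, this is at least $40\ln n/\varepsilon^2$. Except with probability $n^{-3}$, all such pairs are answered. At most $\delta\binom n2$ pairs remain. ∎

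## D Omitted Proofs from Section 3.2

We prove Theorem 3.4. If $s<10^6$, apply Theorem 3.3(1) with $d=\lceil Ck/(\delta\varepsilon^2)\rceil$ and use Markov's inequality. So assume $10^6\le s\le k/\ln(1/\delta)$. For a large absolute constant $D$, set

$$\ell=\lfloor s/1000\rfloor,\qquad h=\lfloor\ell/1000\rfloor,\qquad d=\left\lceil\frac D{\varepsilon^2}\left(s+\frac k{\delta s}\right)\right\rceil .$$

The constants $c$ and $C$ below do not depend on $D$.

### D.1 The Queries and the Predictor

A *round with reference set $J$* cuts a fresh uniform permutation of $[n]$ into $\lceil n/h\rceil$ blocks of size at most $h$, and queries $B\cup J$ for each block $B$. Let $B_i$ be the block of item $i$, and let $W_i=w(B_i\cup J)$.

Say that $i$ *scores* if the query of $B_i$ is won by $i$. Say that $i$ *concedes* if that query is won by a member of $J$. Given the queries, these events have probabilities $w_i/W_i$ and $w(J)/W_i$. They may occur together when $i\in J$.

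Draw a uniform pivot set $J_0$ of size $\ell$, and run four batches of $d$ rounds each. Batches 1 and 2 use $J=J_0$. Batches 3 and 4 use a fresh uniform set $J$ of size $h$ in every round. All queries have size at most $s$. Their number is $O(nd/s)$, as required.

- **Batch 1** defines the set $\hat H$ of items that score at least as often as they concede.
- **Batch 2** gives the numbers $A_i$ and $L_i$ of rounds in which $i$ scores and concedes, respectively.
- **Batches 3 and 4** give $N'_{xy}$ and $N_{xy}$, respectively. Each counts the rounds in which $B_x\ne B_y$, $x$ scores and $y$ concedes.

> **Algorithm 2** Predict$(S)$
>
> 1. Let $S^+=S\cap\hat H$ and $S^-=S\setminus\hat H$. For $i\in S^-$, set $\hat t_i=A_i/\max\{L_i,1\}$.
> 2. If $S^+=\varnothing$, return $\hat t/\|\hat t\|_1$ (or any distribution if $\hat t=0$).
> 3. Otherwise, let $(b,\hat v)=\mathrm{Lead}(S^+)$ and $\hat\rho=L_b/\max\{A_b,1\}$. Extend $\hat v$ to $S^-$ by $\hat v_i=\hat\rho\,\hat t_i$, and return $\hat v/\|\hat v\|_1$.

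### D.2 The Pivot and the Tables

Let $w_0=w(J_0)$, $t_i=w_i/w_0$ and $\theta=\frac1n\sum_i\min\{1,t_i\}$.

**Lemma D.1.** *With probability at least $9/10$, we have $1/(20\ell)\le\theta\le25/\ell$.*

*Proof.* The function $\psi(x)=\frac1n\sum_i\min\{1,w_i/x\}$ is continuous and non-increasing on $(0,\infty)$, with limits $1$ and $0$. Also $\theta=\psi(w_0)$. For $\alpha\in\{1/20,25\}$, choose $x_\alpha$ with $\psi(x_\alpha)=\alpha/\ell$.

The sum $U_\alpha=\sum_{j\in J_0}\min\{1,w_j/x_\alpha\}$ has mean $\alpha$ and variance at most $\alpha$. Moreover, $U_\alpha\ge1$ if and only if $w_0\ge x_\alpha$. The inequalities of Markov and Chebyshev give

$$\Pr[\theta<1/(20\ell)]\le\Pr[U_{1/20}\ge1]\le\tfrac1{20},\qquad\Pr[\theta>25/\ell]\le\Pr[U_{25}<1]\le\tfrac{25}{576}<\tfrac1{20}.\qquad∎$$

Fix such a pivot from now on. The four batches are then independent, $\theta=\Theta(1/s)$, and $h\theta\le1/40$.

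Suppose a random set $G$ contains each item with probability at most $3h/n$. Markov's inequality, applied to $\sum_{i\in G}\min\{1,t_i\}$, gives

$$\Pr[w(G)\ge w_0]\le3h\theta\le3/40.\tag{8}$$

Taking $G=B_i\setminus\{i\}$ shows that, in batches 1 and 2, $W_i\le w_i+2w_0$ with probability at least $1/2$. Hence $\mathbb EA_i=t_i\,\mathbb EL_i$ and $d/(4+2t_i)\le\mathbb EL_i\le d$. In particular,

$$\mathbb EL_i\ge d/8\ \text{ if }t_i\le2,\qquad\mathbb EA_i\ge d/10\ \text{ if }t_i\ge1/2.\tag{9}$$

Call $i$ *misplaced* if $i\in\hat H$ and $t_i<1/2$, or if $i\notin\hat H$ and $t_i>2$. When $t_i\notin[1/2,2]$, the larger of the two expected counts in batch 1 is at least $d/10$, and at least twice the smaller. By (3), each item is misplaced with probability at most $4e^{-cd}$.

Let $H=\{i\in\hat H:t_i\ge1/2\}$.

**Lemma D.2.** *Given batch 1, the counts $N'$ and $N$ are independent copies of a table of strength $dh/(8n)$ on $H$.*

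*Proof.* The rounds are independent and identically distributed, so the counts are binomial. Different blocks receive independent answers. Thus $\mathbb EN_{xy}=w_x\kappa_{xy}$, where

$$\kappa_{xy}=d\,\mathbb E\left[\frac{\mathbf 1\{B_x\ne B_y\}\,w(J)}{W_xW_y}\right]\ge\frac{dh}n\sum_{j\in H}w_j\,\mathbb E\left[\frac{\mathbf 1\{B_x\ne B_y\}}{W_xW_y}\,\middle|\,j\in J\right].$$

The first expression is symmetric in $x$ and $y$.

Fix $x,y,j\in H$ with $x\neq y$, and condition on $j\in J$. Apply (8) to $G=(J\setminus\{j\})\cup(B_x\setminus\{x\})\cup(B_y\setminus\{y\})$, and note that $\Pr[B_x=B_y]\le h/n\le 1/1000$. With probability at least $1/2$, both $w(G)<w_0$ and $B_x\ne B_y$ hold. In that case

$$W_x\le w_x+w_j+w_0\le2(w_x+w_j),$$

and likewise $W_y\le2(w_y+w_j)$. The claimed strength follows. ∎

### D.3 The Error on a Random Slate

Let $S$ be a uniform slate of size $k$. Put $\varepsilon'=\varepsilon/22$ and $K=k\theta$. Then

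$$1\le50\ln(1/\delta)\le K\le Ck/s .$$

We exclude five bad events, each of small probability over $S$ and the batches.

**Event 1: the slate is atypical.** The sum $\sum_{i\in S}\min\{1,t_i\}$ has mean $K$. It lies outside $[K/2,2K]$ with probability at most $2e^{-K/8}\le\delta/100$.

**Event 2: some count is far off.** This event occurs if some $i\in S$ satisfies one of the following:

- $i$ is misplaced;
- $t_i\le2$ and $L_i<\mathbb EL_i/2$;
- $t_i\ge1/2$ and $A_i<\mathbb EA_i/2$.

By (9), its probability is at most $Cke^{-cd}\le Ck/d^2\le C\delta/D^2$. The last step uses $d^2\ge4D^2k/\delta$. Outside this event, $S^+=S\cap H$.

**Event 3: $\mathrm{err}(S\cap H)>\varepsilon'$.** We set $\mathrm{err}(\varnothing)=0$. Given $H$ and $|S\cap H|$, the set $S\cap H$ is uniform in $H$. Its expected size given $H$ is $k|H|/n$. Lemmas 3.2 and D.2 therefore give

$$\mathbb E[\mathrm{err}(S\cap H)^2]\le Ck/(dh).$$

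So this event has probability at most $C\delta/D$.

For the last two events, condition on $S$ and on batches 1 and 3. Assume that $S$ is typical and has no misplaced item. This fixes $S^-$ and the leader $b$, and leaves the law of batch 2 unchanged. Every $i\in S^-$ has $t_i\le2$, so $\tau:=\sum_{i\in S^-}t_i\le4K$.

**Event 4: $\Delta>\varepsilon'dK/16$, where $\Delta=\sum_{i\in S^-}|A_i-t_iL_i|$.** By Lemma C.1 and the Cauchy–Schwarz inequality,

$$\mathbb E\Delta\le3\sum_{i\in S^-}\sqrt{t_id}\le6\sqrt{dkK}=\frac{6dK}{\sqrt{d\theta}}\le\frac{C\varepsilon dK}{\sqrt D}.$$

For large $D$, this is at most half the threshold.

To bound the variance, write $\Delta=\|\xi_1+\dots+\xi_d\|_1$, where the vectors $\xi_r$ are the independent contributions of the rounds. Let $X$ be the number of items of $S^-$ that score in the first round, so that $\|\xi_1\|_1\le X+\tau$. Given the blocks, $X$ is a sum of independent indicators, one per block. Its mean is at most $\tau$, because $W_i\ge w_0$. Hence

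$$\mathbb E\|\xi_1\|_1^2\le4\tau^2+\tau\le CK^2 .$$

Replacing $\xi_r$ by an independent copy $\xi_r'$ changes $\Delta$ by at most $\|\xi_r\|_1+\|\xi'_r\|_1$. The Efron–Stein inequality gives $\mathrm{Var}\,\Delta\le CdK^2$. By Chebyshev's inequality, Event 4 has probability at most $C/(d\varepsilon^2)\le C\delta/D$.

Outside Events 2 and 4, (9) and Lemma C.1 give

$$\sum_{i\in S^-}|\hat t_i-t_i|\le\frac{16\Delta}{d}\le\varepsilon'K,\qquad\text{and hence}\qquad\|\hat t\|_1\le5K.\tag{10}$$

**Event 5: $S^+\ne\varnothing$ and $|\hat\rho-\rho|>\varepsilon'\sqrt{\rho/K}$, where $\rho=w_0/w_b\le2$.** We have $\mathbb EL_b=\rho\,\mathbb EA_b$ and $\mathbb EA_b\ge d/10$. Outside Event 2, Lemma C.1 bounds $|\hat\rho-\rho|$ by a variable with second moment at most $C\rho/d$. So Event 5 occurs without Event 2 with probability at most $CK/(d\varepsilon^2)\le C\delta/D$.

**Combining the estimates.** Suppose that none of the five events occurs. Then $\sum_{i\in S}t_i\ge K/2$. If $S^+=\varnothing$, then (10) and (4) bound the prediction error by $4\varepsilon'\le\varepsilon$.

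Otherwise, let $v=(w_i/w_b)_{i\in S}=(\rho t_i)_{i\in S}$. Since $v_b=1$,

$$\|v\|_1\ge\max\{1,\rho K/2\}\ge\sqrt{\rho K/2}.$$

Splitting the error between $S^+$ and $S^-$,

$$\begin{aligned}
\|\hat v-v\|_1&\le\varepsilon'\|v\|_1+\rho\sum_{i\in S^-}|\hat t_i-t_i|+|\hat\rho-\rho|\,\|\hat t\|_1\\
&\le\varepsilon'\|v\|_1+\varepsilon'\rho K+5\varepsilon'\sqrt{\rho K}\\
&\le11\varepsilon'\|v\|_1 .
\end{aligned}$$

By (4), we conclude that $\|\hat M_S-M_S\|_1\le22\varepsilon'=\varepsilon$.

For large $D$, the five events have total probability at most $\delta/10$. Given a pivot as in Lemma D.1, Markov's inequality shows that the predictor is $(\varepsilon,\delta)$-accurate with probability at least $9/10$. The overall success probability is at least $0.81>2/3$, which proves Theorem 3.4. ∎
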